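\documentclass[11pt]{scrartcl}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Bounded-Depth Lower Bounds for Symmetry Breaking with Arbitrary Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete symmetry breaking predicate (SBP) accepts one Boolean assignment from each orbit of a permutation group. The standard hardness results either prescribe this assignment, as the lex-leader method does, or show that an efficient construction would settle an open problem such as $\mathsf{GI}\in\mathsf{coNP}$.

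We prove unconditional lower bounds, for every constant circuit depth $d$ and every choice of representatives. For each $0<\eps\le 1/2$, we give explicit $2$-groups on $n$ variables whose depth-$d$ SBPs have size at least $2^{n^{\eps/(4d)}}$ for large $n$, even with $n^{1-\eps}$ additional variables and up to $n^{\eps/5}$ representatives per orbit. For Johnson groups $S_k^{(t)}$ and $t$-dimensional matrix models with $t=\lceil(\log\log k)^3\rceil$, we rule out constant-depth SBPs of quasi-polynomial size with at most $k^2$ additional variables. Our method does not reach constant~$t$. On the positive side, we answer a question of Anders, Brenner and Rattan: if additional variables are allowed, efficient complete symmetry breaking passes from a group to all its subgroups of polynomial index.
\end{abstract}

\section{Introduction}

A solver that ignores the symmetries of its input may refute the same partial solution many times over. A common remedy is to extend the input by a \emph{symmetry breaking predicate} (SBP), a constraint that discards assignments while keeping a member of every orbit. The predicate is \emph{complete} if it keeps exactly one. Such predicates were introduced by Crawford, Ginsberg, Luks and Roy~\cite{CGLR}, and incomplete ones are a standard part of SAT preprocessing~\cite{AMS,DBBD}. For graph problems, considerable effort has gone into small complete predicates~\cite{Heule} and into the trade-off between size and redundancy~\cite{CJS}.

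Most predicates in use keep the \emph{lex-leader}, the lexicographically first member of an orbit. Recognizing lex-leaders is intractable~\cite{CGLR}, also for restricted groups~\cite{LuksRoy} and for other simple orderings~\cite{Walsh}. These results depend on the choice of representative. Other choices can be much easier: canonization algorithms yield complete predicates of polynomial size for solvable groups~\cite{BabaiLuks}, and of quasi-polynomial size for all groups~\cite{Babai,ABR}.

Anders, Brenner and Rattan~\cite{ABR} therefore asked how hard symmetry breaking is when \emph{any} representative may be chosen. They showed that generating complete predicates in polynomial time, for row-column symmetry or for Johnson groups of fixed arity at least two, would place graph isomorphism in $\mathsf{coNP}$. This is an obstacle to finding a construction. It does not suggest that small predicates fail to exist, since graph isomorphism is known to lie in $\mathsf{coNP}/\mathsf{poly}$. They also left two questions open. Does efficient symmetry breaking pass to subgroups of polynomial index? And how hard are groups of quasi-polynomial order?

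An unconditional superpolynomial lower bound for general circuits would prove $\mathsf{NP}\not\subseteq\mathsf{P}/\mathsf{poly}$, so we have to restrict the model. Bounded depth is a natural restriction. Any conjunction of lexicographic comparisons has depth three. This covers lex-leader constraints, as well as the predicates for interchangeable rows and for trees in~\cite{ABR}. In particular, every group $G\le\Sym(n)$ has a complete predicate of depth three and size $|G|\cdot n^{O(1)}$. The question is whether better representatives bring the size down to a quasi-polynomial, as they do for general circuits.

\subsection{Our Results}

We show that they do not. Our lower bounds need no complexity assumption and make no assumption on the representatives. They also apply to predicates of \emph{redundancy at most $r$}, which accept between one and $r$ assignments in every orbit. Complete symmetry breaking is the case $r=1$.

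\xparagraph{An Exponential Lower Bound.}
Our first groups are built from a linear code and its translations.

\begin{theorem}\label{thm:exp}
Let $0<\eps\le 1/2$. There are explicit $2$-groups $G_n\le\Sym(n)$, with $n$ ranging over the powers of two, such that the following holds for every fixed $d\ge 2$ and all sufficiently large $n$. Every depth-$d$ symmetry breaking circuit for $G_n$ with at most $n^{1-\eps}$ additional variables and redundancy at most $n^{\eps/5}$ has size at least $2^{n^{\eps/(4d)}}$.
\end{theorem}

By~\cite{BabaiLuks}, these groups have complete symmetry breaking circuits of polynomial size. Adding one variable per gate turns such a circuit into a CNF formula of polynomial size. Hence, both the depth and the number of additional variables must be restricted.

\xparagraph{Johnson Actions and Matrix Models.}
The argument extends to the two kinds of groups studied in~\cite{ABR}, provided that the arity, or the dimension of the matrix, grows slowly.

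\begin{theorem}\label{thm:johnson}
Fix $d\ge2$, let $k$ be sufficiently large, and let $400(\log\log k)^2\le t\le\log k$. Let $G$ be the Johnson group $S_k^{(t)}$, or the group $\Sym(k)^t$ acting on $[k]^t$. Every depth-$d$ symmetry breaking circuit for $G$ with at most $k^2$ additional variables and redundancy at most $\sqrt{k}$ has size at least
\[
2^{\,2^{\sqrt{t}/(15d)}}.
\]
\end{theorem}

These groups act on at most $k^t$ variables. The bound thus exceeds every quasi-polynomial in the number of variables as soon as $t=\omega((\log\log k)^2)$. Consequently, the quasi-polynomial upper bound of~\cite{ABR} cannot be achieved in constant depth, even for Johnson groups. We do not obtain a lower bound for constant $t$. In particular, graphs and two-dimensional matrices are not covered.

\xparagraph{Groups of Quasi-Polynomial Order.}
For each fixed depth, some of the groups in the second question of~\cite{ABR} are already hard.

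\begin{theorem}\label{thm:quasi}
Fix integers $c\ge1$ and $d\ge2$. For all sufficiently large powers of two $n$, there is a group $G_n\le\Sym(n)$ of order $2^{O((\log n)^{2cd+3})}$ such that every depth-$d$ symmetry breaking circuit for $G_n$ with at most $n^{1/4}$ additional variables and redundancy at most $n^{1/5}$ has size at least $2^{(\log n)^c}$.
\end{theorem}

\xparagraph{Subgroups of Small Index.}
We answer the first question of~\cite{ABR} affirmatively. Here, neither the depth nor the number of additional variables is restricted.

\begin{theorem}\label{thm:index}
Given generators for $H\le G\le\Sym(n)$ and a complete symmetry breaking circuit with additional variables for $G$, such a circuit for $H$ can be computed in time polynomial in the input length and $|G:H|$. If $H$ is normal in $G$, time polynomial in the input length suffices.
\end{theorem}

This yields the application to large primitive groups that motivated the question (Corollary~\ref{cor:primitive}).

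\xparagraph{Techniques.}
It is not clear how to compute a hard function such as parity from a predicate, because a reduction does not know which member of an orbit is accepted. Instead, we show that a small circuit accepts too many members of some orbit.

We guess both the symmetry that moves an assignment to its representative and the values of the additional variables. The switching lemma is strong enough for a union bound over all guesses. After a random restriction, the correct guess is therefore certified by few variables. Our groups contain a code of large dual distance, and we show that this forces a little noise to move the certificate to an essentially independent place. The certificates of several noisy copies of one assignment can then be combined, which produces an orbit with several representatives.

Combining disjoint certificates is a classical idea from query complexity~\cite{Tardos,KSS}. The new step is the use of the code to separate them. For Theorem~\ref{thm:johnson}, we obtain a suitable code by adapting an argument of Kalev and Ta-Shma~\cite{KT}.

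\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two.

\subsection{Boolean Circuits and Restrictions}

\xparagraph{Boolean Circuits.}
A \emph{circuit} is built from literals and constants by AND and OR gates of unbounded fan-in. Its \emph{size} is the number of gates, and its \emph{depth} is the largest number of gates on a path. A map between Boolean cubes is a \emph{projection} if each output bit is a literal or a constant. Substituting a projection into a circuit increases neither size nor depth.

\xparagraph{Random Restrictions.}
Let $A$ be a finite set of \emph{positions}. The elements of $\F_2^A$ are called \emph{words}. A \emph{$p$-random} subset of $A$ contains each position independently with probability $p$. For a function $f$ on words, a word $x$ and a set $F\subseteq A$, we obtain $f|_{x,F}$ by fixing the positions outside $F$ as in $x$.

We use the following form of the switching lemma, which goes back to H{\aa}stad~\cite{Hastad} and Rossman~\cite{Rossman}. It follows from~\cite[Theorem~1.1]{HMS} by unfolding the circuit into a formula.

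\begin{theorem}\label{thm:switching}
For every $d\ge2$, there is a constant $c_d\ge1$ with the following property. Let $f$ have a circuit of depth at most $d$ and size at most $s$, and put $\lambda=c_d(\log 2s)^{d-1}$. Let $x$ be uniform and let $F$ be an independent $p$-random set. For every positive integer $K$, the probability that $f|_{x,F}$ has decision tree depth at least $K$ is at most $(p\lambda)^K$.
\end{theorem}

\subsection{Fourier Analysis}

Every $f\colon\F_2^A\to\mathbb{R}$ can be written as $f=\sum_{S\subseteq A}\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x(i)}$. We have $\sum_S\hat f(S)^2=\E f^2$. We say that $f$ has \emph{gap $D$} if $\hat f(S)=0$ whenever $1\le|S|\le D$.

\begin{lemma}\label{lem:hyper}
Let $0<p\le1/2$, $\kappa>2$ and $0\le\rho\le p/(\kappa-1)$. Let $F,F'$ be $p$-random sets such that the pairs $(\one[i\in F],\one[i\in F'])$ are independent, each with correlation coefficient $\rho$. Every function $h$ with values in $[0,1]$ satisfies $\E[h(F)h(F')]\le(\E h(F))^{2-2/\kappa}$.
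\end{lemma}
\begin{proof}
The left side is $\|T_{\sqrt\rho}h\|_2^2$, where $T$ is the noise operator of the $p$-biased measure. By the General Hypercontractivity Theorem~\cite[Chapter~10]{ODonnell}, we have $\|T_{\sqrt\rho}h\|_2\le\|h\|_{\kappa/(\kappa-1)}$ whenever $\rho\le p^{1-2/\kappa}/(\kappa-1)$. Now use $h^{\kappa/(\kappa-1)}\le h$.
\end{proof}

\subsection{Permutation Groups and Symmetry Breaking}

\xparagraph{Permutation Groups.}
A group $G\le\Sym(\Omega)$ acts from the right on the assignments $\theta\in\{0,1\}^\Omega$, which we identify with subsets of $\Omega$. We write $\theta^G$ for the orbit and $G_\theta$ for the stabilizer of $\theta$. For groups given by generators, order, membership and the lexicographically least element of a coset can be computed in polynomial time~\cite{Seress}.

The \emph{Johnson group} $S_k^{(t)}$ is $\Sym(k)$ acting on the $t$-subsets of $[k]$. The symmetry group of a \emph{$t$-dimensional matrix model} is $\Sym(k)^t$ acting coordinatewise on $[k]^t$. For $t=2$, this is row-column symmetry.

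\xparagraph{Symmetry Breaking Circuits.}
Let $\psi$ be a circuit over $\Omega$ and $a$ \emph{additional variables}. It \emph{accepts} $\theta\in\{0,1\}^\Omega$ if $\psi(\theta,y)=1$ for some $y\in\{0,1\}^a$. We call $\psi$ a \emph{symmetry breaking circuit} for $G$ with \emph{redundancy at most $r$} if it accepts at least one and at most $r$ assignments in every orbit. For $r=1$, the circuit is \emph{complete}. This agrees with the definition in~\cite{ABR}.

\section{Code Symmetries}

Section~\ref{sec:criterion} proves a lower bound for every group that contains a code of large dual distance together with its translations. Section~\ref{sec:explicit} derives Theorems~\ref{thm:exp} and~\ref{thm:quasi}.

\subsection{Hardness of Breaking Code Symmetries}\label{sec:criterion}

We first make precise what it means for a group to contain a code.

\begin{definition}\label{def:frame}
An \emph{$(m,D)$-frame} for $G\le\Sym(\Omega)$ consists of an abelian group $A$ of order $m$, a projection $\iota\colon\F_2^A\to\{0,1\}^\Omega$, a subgroup $W\le G$, a surjective homomorphism $w\mapsto\bar w$ from $W$ to $A$ with kernel $N$, and words $u_w$ for $w\in W$, subject to two conditions.
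\begin{enumerate}
\item For every word $x$ and every $w\in W$, we have $\iota(x)^w=\iota(x^w)$, where
\[x^w(i)\coloneqq x(i-\bar w)+u_w(i).\]
\item For every $S\subseteq A$ with $1\le|S|\le D$, there is $w\in N$ with $\sum_{i\in S}u_w(i)=1$.
\end{enumerate}
A word $x$ is \emph{rigid} if $G_{\iota(x)}\le N$.
\end{definition}

Suppose that $f(x^w)=f(x)$ for all $x$ and all $w\in N$. Then $\hat f(S)=\chi_S(u_w)\hat f(S)$ for all $w\in N$, so $f$ has gap $D$. Moreover, $N$ is normal in $W$, so for every $w\in W$ the word $x^w$ is rigid if and only if $x$ is.

\begin{theorem}\label{thm:criterion}
Let $G$ have an $(m,D)$-frame. Let $\psi$ be a symmetry breaking circuit for $G$ of depth $d\ge2$ and size $s$, with at most $a$ additional variables and redundancy at most $r$. Put $K=\lceil\log(r|G|)\rceil+a+6$. Assume that $16r^4\le m$ and that the fraction of non-rigid words is at most $m^{-2rK}$. Then
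\[
c_d^2(\log2s)^{2(d-1)}>\frac{D}{200\log^2m}\cdot\min\Bigl\{1,\frac{m}{(rK)^2}\Bigr\}.
\]
\end{theorem}

\xparagraph{The Noise Experiment.}
The proof uses the following experiment, with parameters $0<\delta<p\le1/2$.
\begin{enumerate}
\item Choose a $\delta$-random set $R\subseteq A$.
\item Choose words $x_0,x_1,\dots$ that share one uniform bit at each position outside $R$ and have independent uniform bits on $R$.
\item Choose sets $F_0,F_1,\dots$ by adding to $R$ each other position with probability $\tau=(p-\delta)/(1-\delta)$, independently for all positions and all sets.
\end{enumerate}
For each $j$, the word $x_j$ is uniform, and $F_j$ is $p$-random and independent of $x_j$. The next lemma says that a function with a large gap is almost uncorrelated on two such samples. It is important that the function may depend on the set $F_j$ in an arbitrary way.

\begin{lemma}\label{lem:noise}
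Let $m=|A|\ge16$, $\delta\le p^2/\log m$ and $\alpha\ge1/m$. Let $f(x,F)\in[0,1]$ be such that $f(\cdot,F)$ has gap $D$ for every $F\subseteq A$, and $\E f(x_0,F_0)\le p\alpha$. Then every position $i$ satisfies
\[
\E\bigl[\one[i\in R]\,f(x_0,F_0)\,f(x_1,F_1)\bigr]\le4\delta\alpha^2+e^{-\delta D/2}.
\]
\end{lemma}

\begin{proof}
Write $f(x,F)=\sum_Sf_S(F)\chi_S(x)$. Given $R,F_0,F_1$, the expectation of $\chi_S(x_0)\chi_{S'}(x_1)$ is one if $S=S'$ and $S\cap R=\emptyset$, and zero otherwise. Hence, we have to bound
\begin{equation}\label{eq:sum}
\sum_{S\subseteq A}\E\bigl[\one[i\in R]\,\one[S\cap R=\emptyset]\,f_S(F_0)f_S(F_1)\bigr].
\end{equation}

\textit{(Nonempty Sets.)}
Given $R$, the sets $F_0$ and $F_1$ are independent and identically distributed. The conditional expectation of $f_S(F_0)f_S(F_1)$ is therefore a square, and dropping the factor $\one[i\in R]$ can only increase the term for $S$.

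What remains is a tensor product of bilinear forms, one per position, evaluated at $(f_S,f_S)$. Each form is defined on the functions of one $p$-biased bit, with their $L^2$ norm. Let $\E_\tau$ denote expectation over a $\tau$-biased bit. For positions inside and outside $S$, respectively, the forms are
\[
M_0(\varphi,\varphi')=(1-\delta)\,\E_\tau\varphi\;\E_\tau\varphi'
\quad\text{and}\quad
M(\varphi,\varphi')=M_0(\varphi,\varphi')+\delta\,\varphi(1)\varphi'(1).
\]
The form $M$ is an expectation over a pair of bits that are both $p$-biased, so $\|M\|\le1$ by Cauchy--Schwarz. The form $M_0$ has rank one. Since $\delta\le p/2$, we get
\[
\|M_0\|=(1-\delta)\Bigl(\frac{\tau^2}{p}+\frac{(1-\tau)^2}{1-p}\Bigr)
=\frac{1-2\delta+\delta^2/p}{1-\delta}\le1-\frac\delta2 .
\]
The term for $S$ is thus at most $(1-\delta/2)^{|S|}\,\E f_S(F_0)^2$. It vanishes for $1\le|S|\le D$. By Parseval's identity, the nonempty sets contribute at most $e^{-\delta D/2}$ to~\eqref{eq:sum}.

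\textit{(The Empty Set.)}
Put $h(F)=f_\emptyset(F\cup\{i\})\in[0,1]$. Since $h$ does not depend on position $i$, the remaining term equals $\delta\,\E[h(F_0)h(F_1)]$. Furthermore, $p\,\E h(F_0)\le\E f(x_0,F_0)$, so $\E h(F_0)\le\alpha$. At each position, the indicators of $F_0$ and $F_1$ have correlation coefficient
\[
\rho=\frac{\delta(1-p)}{p(1-\delta)}\le\frac\delta p\le\frac p{\log m}.
\]
Lemma~\ref{lem:hyper} with $\kappa=\log m$ bounds the term by $\delta\alpha^{2-2/\log m}$. As $\alpha\ge1/m$, this is at most $4\delta\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Suppose that the inequality fails. Put
\[
\lambda=c_d(\log2s)^{d-1},\qquad p=\frac1{2\lambda},\qquad\delta=\frac{3\log m}{D}.
\]
Then
\begin{equation}\label{eq:parameters}
e^{-\delta D/2}\le m^{-2}
\qquad\text{and}\qquad
\frac{\delta}{p^2}\le\frac1{16\log m}\min\Bigl\{1,\frac m{(rK)^2}\Bigr\}.
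\end{equation}
We run the noise experiment with $r+1$ samples $(x_0,F_0),\dots,(x_r,F_r)$. They form at most $r^2$ unordered pairs. We exclude four bad events and then construct an orbit with $r+1$ accepted assignments.

\textit{(Certificates.)}
Call $B\subseteq F$ a \emph{certificate} for $(x,F)$ if $|B|\le K$ and there is a \emph{witness} $g\in G$ such that $\psi$ accepts $\iota(z)^g$ for every word $z$ that agrees with $x$ outside $F\setminus B$.

For $g\in G$ and an assignment $y$ to the additional variables, the function $z\mapsto\psi(\iota(z)^g,y)$ has a circuit of depth $d$ and size $s$. There are at most $|G|2^a$ such functions. By Theorem~\ref{thm:switching}, their restrictions by $(x_j,F_j)$ all have decision tree depth less than $K$, except with probability $|G|2^{a-K}\le1/(64r)$. One of the functions is true at $x_j$, because $\psi$ accepts a member of every orbit. The positions that its decision tree queries on $x_j$ form a certificate. Hence, the probability that some sample has no certificate is at most $(r+1)/(64r)\le1/32$.

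Given the samples, choose a certificate $B_j$ for each $(x_j,F_j)$ uniformly and independently. Put $B_j=\emptyset$ if there is none.

\textit{(Disjointness.)}
Let $f_i(x,F)$ be the fraction of certificates for $(x,F)$ that contain $i$, or zero if there are none. Then $\sum_if_i\le K$. For $w\in W$, the set $B$ is a certificate for $(x,F)$ with witness $g$ if and only if $B+\bar w$ is a certificate for $(x^w,F+\bar w)$ with witness $w^{-1}g$. Therefore
\[
f_{i+\bar w}(x^w,F+\bar w)=f_i(x,F).
\]
Taking $w\in N$ shows that $f_i(\cdot,F)$ has gap $D$. Taking all $w\in W$ shows that $\E f_i(x_0,F_0)$ does not depend on $i$, and so it is at most $K/m$.

We apply Lemma~\ref{lem:noise} to $f_i$ with $\alpha=K/(pm)$ and sum over $i$. For $j\ne l$, this gives
\[
\Pr[B_j\cap B_l\cap R\ne\emptyset]\le\frac{4\delta K^2}{p^2m}+\frac1m\le\frac1{4r^2}+\frac1m,
\]
where we used~\eqref{eq:parameters}. Hence, the sets $B_j\cap R$ are pairwise disjoint except with probability $1/4+r^2/m\le5/16$.

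\textit{(Distinct Witnesses.)}
For a rigid word $x$, define the set of cosets
\[
L(x)=\{Ng : g\in G\text{ and }\psi\text{ accepts }\iota(x)^g\}.
\]
For other words, put $L(x)=\emptyset$. If $x$ is rigid, elements of different cosets map $\iota(x)$ to different assignments. Thus $|L(x)|\le r$.

For a coset $C$, let $\mu_C=\Pr[C\in L(x_0)]$, so that $\sum_C\mu_C\le r$. Since $N$ is normal in $W$, for $w\in W$ we have $Ng\in L(x^w)$ if and only if $Nwg\in L(x)$. This has two consequences. First, the $m$ distinct cosets $Nwg$ with $w\in W$ have the same probability, so $\mu_C\le r/m$. Second, the function $x\mapsto\one[C\in L(x)]$ has gap $D$. As $\E[\chi_S(x_j)\chi_S(x_l)]=(1-\delta)^{|S|}$ for $j\ne l$, its Fourier expansion gives
\[
\Pr[L(x_j)\cap L(x_l)\ne\emptyset]\le\sum_C\bigl(\mu_C^2+(1-\delta)^D\mu_C\bigr)\le\frac{r^2}m+\frac r{m^4}\le\frac{2r^2}m.
\]
Hence, the sets $L(x_j)$ are pairwise disjoint except with probability $2r^4/m\le1/8$.

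\textit{(Rigidity.)}
We require that $x_1,\dots,x_r$ and all words within Hamming distance $rK$ of $x_0$ are rigid. Each $x_j$ is uniform, and so is $x_0+e$ for every fixed word $e$. The requirement therefore fails with probability at most $(r+(m+1)^{rK})\,m^{-2rK}\le1/32$.

\textit{(Combining the Certificates.)}
The four failure probabilities sum to at most $1/2$. Fix an outcome without failure, and let $g_j$ be a witness for $B_j$. Since $x_j$ is rigid, we have $Ng_j\in L(x_j)$. The cosets $Ng_0,\dots,Ng_r$ are thus distinct.

Let $z$ agree with $x_j$ on $B_j\cap R$ for every $j$, and with $x_0$ on all other positions. This is well-defined by disjointness. The word $z$ is within distance $rK$ of $x_0$, so it is rigid. All samples coincide outside $R$. Hence, $z$ differs from $x_j$ only within $R\setminus B_j\subseteq F_j\setminus B_j$, and $\psi$ accepts
\[
\iota(z)^{g_0},\ \dots,\ \iota(z)^{g_r}.
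\]
These assignments lie in one orbit, and they are distinct because $z$ is rigid. This contradicts the bound on the redundancy.
\end{proof}

\subsection{Explicit 2-Groups}\label{sec:explicit}

Let $q$ be a power of two and $1\le D\le q$. Let $\Tr\colon\F_q\to\F_2$ be the trace, and consider the binary linear code
\[
U=\bigl\{(\Tr f(i))_{i\in\F_q} : f\in\F_q[X],\ \deg f<D\bigr\}.
\]
It is invariant under translations of $\F_q$. Therefore, the permutations
\[
w_{c,u}\colon(i,b)\mapsto\bigl(i+c,\ b+u(i+c)\bigr)\qquad(c\in\F_q,\ u\in U)
\]
of $\Omega=\F_q\times\F_2$ form a group $G_{q,D}$. It is a $2$-group of degree $n=2q$ and order at most $q^{D+1}$.

\begin{lemma}\label{lem:traceframe}
The group $G_{q,D}$ has a $(q,D)$-frame in which the fraction of non-rigid words is at most $q^{D+1}2^{-q/2}$.
\end{lemma}
\begin{proof}
Let $A=(\F_q,+)$, $W=G_{q,D}$ and $\iota(x)=\{(i,x(i)):i\in A\}$. For $w=w_{c,u}$, put $\bar w=c$ and $u_w=u$. The first condition of Definition~\ref{def:frame} is immediate. By interpolation and surjectivity of the trace, $U$ realizes every pattern on any $D$ positions. This gives the second condition.

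If $c\ne0$ and $w_{c,u}$ fixes $\iota(x)$, then $x(i)+x(i-c)$ is prescribed on $q/2$ disjoint pairs of positions. This has probability at most $2^{-q/2}$. A union bound over the group completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $G_n=G_{q,D}$ with $q=n/2$ and $D=\lceil q^{1-\eps}\rceil$. Let $a=\lfloor n^{1-\eps}\rfloor$ and $r=\lfloor n^{\eps/5}\rfloor$. Then $K=O(q^{1-\eps}\log q)$ and $rK=O(q^{1-4\eps/5}\log q)$. By Lemma~\ref{lem:traceframe}, the assumptions of Theorem~\ref{thm:criterion} hold for large $q$. Since $\eps\le1/2$,
\[
D\cdot\min\{1,q/(rK)^2\}=\Omega\bigl(q^{3\eps/5}/\log^2q\bigr).
\]
For large $q$, we obtain $(\log2s)^{2(d-1)}\ge q^{\eps/2}$, and hence $\log s\ge n^{\eps/(4d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Take $G_n=G_{q,D}$ with $q=n/2$ and $D=(\log q)^{2cd+2}$. This group has the stated order. Now $rK=O(q^{9/20})$, so Theorem~\ref{thm:criterion} applies for large $q$, and the minimum in it equals one. We obtain $(\log2s)^{d-1}=\Omega((\log q)^{cd})$, which implies the claim.
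\end{proof}

\section{Johnson Actions and Matrix Models}

To find a frame in a Johnson group, we need a code in which each position is the sum of $t$ bits, drawn from a pool much smaller than the code length. The bits of the pool will correspond to pairs of vertices, and the positions to hyperedges. We first establish the distance property and then construct the frame.

\subsection{A Code from Derivatives}

Let $\ell\ge3$ and $t\ge12\ell^2$ be integers, and let $q>t$ be a prime. Let $A$ be the additive group of polynomials in $\F_q[X]$ of degree less than $6\ell$. For $j\in[t]$, viewed as an element of $\F_q$, define the linear map
\[
J_j\colon A\to\F_q^\ell,\qquad f\mapsto\bigl(f(j),f'(j),\dots,f^{(\ell-1)}(j)\bigr).
\]
By Hermite interpolation, $(J_j,J_{j'})$ maps $A$ onto $\F_q^{2\ell}$ whenever $j\ne j'$. Since $t\ge6\ell$, the values $J_1(f),\dots,J_t(f)$ determine $f$.

The next lemma follows the analysis of multiplicity codes by Kalev and Ta-Shma~\cite{KT}. We need the number of evaluation points to be independent of the field size, so we give the proof.

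\begin{lemma}\label{lem:jets}
Let $S\subseteq A$ with $1\le|S|\le2^\ell$. There are $f\in S$ and $j\in[t]$ such that no other element of $S$ has the same image under $J_j$ as $f$.
\end{lemma}

\begin{proof}
\textit{(Interpolation.)}
Let $\mathcal Q$ be the space of polynomials in $\F_q[X,Z_0,\dots,Z_{\ell-1}]$ of degree at most $6\ell^2$ in $X$ and total degree at most $\ell$ in the $Z$-variables. For $Q\in\mathcal Q$ and $f\in A$, the polynomial
\[
Q[f]\coloneqq Q\bigl(X,f,f',\dots,f^{(\ell-1)}\bigr)\in\F_q[X]
\]
has degree less than $12\ell^2$. Since $\binom{2\ell}{\ell}\ge2^{\ell+1}$, we have
\[
\dim\mathcal Q=(6\ell^2+1)\binom{2\ell}\ell>12\ell^2|S|.
\]
Hence, some nonzero $Q\in\mathcal Q$ satisfies $Q[f]=0$ for all $f\in S$. Choose one of least total degree in the $Z$-variables.

As $S$ is nonempty, some $Z$-variable occurs in $Q$. Let $Z_i$ be the last one. Since $q>\ell$, the derivative $\partial Q/\partial Z_i$ is a nonzero element of $\mathcal Q$. By minimality, there is $f\in S$ with $P\coloneqq(\partial Q/\partial Z_i)[f]\ne0$. As $\deg P<t$, there is $j\in[t]$ with $P(j)\ne0$.

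\textit{(Uniqueness.)}
Suppose that $f+h\in S$, where $h\ne0$ and $J_j(h)=0$. Let $\mu$ be the order of vanishing of $h$ at $j$, so that $\ell\le\mu<6\ell<q$. For $0\le e\le i$, the derivative $h^{(e)}$ vanishes at $j$ to order exactly $\mu-e\ge1$.

Expand $Q[f+h]-Q[f]$ in $h,h',\dots,h^{(i)}$. The term $P\cdot h^{(i)}$ vanishes at $j$ to order exactly $\mu-i$. Every other term contains a factor $h^{(e)}$ with $e<i$, or at least two factors $h^{(i)}$, and so vanishes to higher order. Thus $Q[f+h]-Q[f]\ne0$, a contradiction.
\end{proof}

\subsection{Slowly Growing Arity is Hard}

\begin{proof}[Proof of Theorem~\ref{thm:johnson}]
In both cases, $G$ permutes a set $V$ of \emph{vertices}, and $\Omega$ is a family of $t$-subsets of $V$. For the Johnson group, $V=[k]$. For the matrix model, $V$ consists of $t$ parts of size $k$, and $\Omega$ consists of the sets that meet each part once.

\textit{(Parameters.)}
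Put $\ell=\lfloor\sqrt{t/12}\rfloor$. For large $k$, we have $5\log\log k\le\ell\le\sqrt{\log k}$. By Bertrand's postulate, there is a prime $q$ with
\[
\tfrac12\bigl(k/(2t)\bigr)^{1/\ell}<q\le\bigl(k/(2t)\bigr)^{1/\ell}.
\]
Then $2tq^\ell\le k$ and $q^\ell=k^{1-o(1)}$. In particular, $q>\log k\ge t$. Define $A$ and $J_j$ as above, and put $m=|A|=q^{6\ell}=k^{6-o(1)}$ and $D=2^\ell$.

\textit{(The Projection.)}
Name $2tq^\ell$ vertices by the triples $(j,v,b)\in[t]\times\F_q^\ell\times\F_2$. For the matrix model, take those with first entry $j$ from the $j$-th part. We call $\{(j,v,0),(j,v,1)\}$ a \emph{pair}. For $f\in A$ and $\beta\in\F_2^t$, let
\[
e(f,\beta)=\{(j,J_j(f),\beta_j):j\in[t]\}\in\Omega .
\]
This set determines $f$ and $\beta$. Hence, we obtain a projection $\iota\colon\F_2^A\to\{0,1\}^\Omega$ by putting
\[
\iota(x)=\{e(f,\beta):\beta_1+\dots+\beta_t=x(f)\}.
\]

\textit{(The Frame.)}
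Let $W$ consist of all elements of $G$ that act on the named vertices as
\[
(j,v,b)\mapsto\bigl(j,\ v+J_j(c),\ b+\varphi(j,v+J_j(c))\bigr)
\]
for some $c\in A$ and some $\varphi\colon[t]\times\F_q^\ell\to\F_2$. Every choice of $c$ and $\varphi$ occurs, and both are determined by the element $w\in W$. The map $w\mapsto\bar w\coloneqq c$ is a homomorphism onto $A$. Its kernel $N$ consists of all elements of $G$ that map every pair to itself.

The element $w$ maps $e(f-c,\beta)$ to $e(f,\beta')$, where $\beta'_j=\beta_j+\varphi(j,J_j(f))$. Hence, the first condition of Definition~\ref{def:frame} holds with
\[
u_w(f)=\sum_{j\in[t]}\varphi(j,J_j(f)).
\]
For the second condition, let $1\le|S|\le D$, and take $f$ and $j$ from Lemma~\ref{lem:jets}. Choose $c=0$, and let $\varphi$ be the indicator function of $(j,J_j(f))$. Then $u_w$ is one at $f$ and zero on the rest of $S$. We have thus constructed an $(m,D)$-frame.

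\textit{(Rigidity.)}
Let $g\in G\setminus N$. Then $g$ moves some vertex $\omega=(j,v,b)$ out of its pair. There are $q^{5\ell}$ polynomials $f\in A$ with $J_j(f)=v$. If $\omega^g$ is a named vertex $(j',v',b')$, discard those with $J_{j'}(f)=v'$. This removes none of them if $j'=j$, and a $q^{-\ell}$ fraction otherwise. At least $q^{5\ell}/2$ polynomials remain.

For each remaining $f$, choose $\beta$ with $\beta_j=b$. The image $e(f,\beta)^g$ contains $\omega^g$, so it is not of the form $e(f,\beta')$. If $g$ fixes $\iota(x)$, then $\iota(x)$ has the same value at $e(f,\beta)$ and at its image. This prescribes either $x(f)$ or $x(f)+x(\tilde f)$ for some $\tilde f\ne f$. The resulting equations involve at least $q^{5\ell}/2$ unknowns in total and at most two each. Their linear parts therefore have rank at least $q^{5\ell}/4$.

Since $\log|G|\le tk\log k$, the fraction of non-rigid words is at most
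\[
|G|\cdot2^{-q^{5\ell}/4}=2^{-k^{5-o(1)}}.
\]

\textit{(The Lower Bound.)}
With $a=k^2$ and $r=\lfloor\sqrt k\rfloor$, we have $rK\le2k^{5/2}$ for large $k$. Hence, the assumptions of Theorem~\ref{thm:criterion} hold, and $(rK)^2\le m$. Using $m\le k^6$ and $2^{\ell/2}\ge(\log k)^{5/2}$, we obtain for large $k$ that
\[
(\log2s)^{2(d-1)}>\frac{2^\ell}{7200\,c_d^2\log^2k}\ge2^{\ell/2}.
\]
Finally, $\ell/4\ge\sqrt t/15$ for large $k$, and so $\log s\ge2^{\sqrt t/(15d)}$.
\end{proof}

\section{Upper Bounds for Subgroups}

In this section, circuits have arbitrary depth and may use any number of additional variables. A polynomial-time verifier can be converted into such a circuit in polynomial time, with the certificate as its additional variables. It therefore suffices to describe verifiers.

\xparagraph{Orbit Lengths.}
The way in which an orbit of $G$ splits into orbits of a subgroup depends on its stabilizer. A certificate can list elements of the stabilizer, but it also has to show that none are missing. For graphs, Mathon's reduction~\cite{Mathon} counts automorphisms by isomorphism tests on larger graphs. We only have a circuit for one fixed group, so we cannot enlarge the instance. Instead, we use a double counting identity of the kind employed to validate computer classifications~\cite{KO}.

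\begin{lemma}\label{lem:length}
There is a polynomial-time verifier with the following property. Given generators for $G\le\Sym(n)$, a complete symmetry breaking circuit $\psi$ with additional variables for $G$, a set $Y\subseteq[n]$ and an integer $L$, it accepts some certificate if and only if $L=|Y^G|$.
\end{lemma}

\begin{proof}
Add the elements of $Y$ in increasing order to obtain a chain $\emptyset=Y_0\subset\dots\subset Y_{|Y|}=Y$. Let $\mathcal Y$ consist of all sets within Hamming distance one of some $Y_i$. There are at most $(n+1)^2$ of them.

\textit{(Certificate.)}
For each $Z\in\mathcal Y$, the certificate contains an element $g_Z\in G$ and values of the additional variables with which $\psi$ accepts $Z^{g_Z}$.

\textit{(Verifier.)}
The verifier checks these data. By completeness of $\psi$, two sets $Z,Z'\in\mathcal Y$ lie in the same orbit exactly if $Z^{g_Z}=(Z')^{g_{Z'}}$. It can therefore compute
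\[
\alpha_i=|\{Z\in Y_i^G:Y_{i-1}\subset Z\}|
\quad\text{and}\quad
\beta_i=|\{Z\in Y_{i-1}^G:Z\subset Y_i\}|,
\]
both of which are positive. It accepts if $L=\prod_i\alpha_i/\beta_i$.

\textit{(Correctness of Verifier.)}
Valid data exist, since $\psi$ accepts a member of every orbit. Counting the pairs $Z\subset Z'$ with $Z\in Y_{i-1}^G$ and $Z'\in Y_i^G$ in two ways gives $|Y_{i-1}^G|\,\alpha_i=|Y_i^G|\,\beta_i$. As $|Y_0^G|=1$, the product equals $|Y^G|$.
\end{proof}

\xparagraph{Subgroups of Small Index.}
Once the orbit length is certified, so is the order of the stabilizer.

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $\psi$ be the circuit for $G$. We first compute representatives $g_1,\dots,g_I$ of the left cosets $gH$, in time polynomial in the input length and $I=|G:H|$.

\textit{(Certificate.)}
A certificate for an assignment $\theta$ contains a set $Y$, values of the additional variables of $\psi$, and the number $|Y^G|$ with its certificate from Lemma~\ref{lem:length}. It also contains at most $n^2$ generators of $G_Y$ and an index $i\in[I]$.

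\textit{(Verifier.)}
The verifier performs three checks.
\begin{enumerate}
\item The circuit $\psi$ accepts $Y$ with the given values, and the orbit length is certified.
\item The given generators lie in $G$, fix $Y$, and generate a group of order $|G|/|Y^G|$.
\item We have $\theta=Y^{g_i}$, and $i$ is the least index of a coset contained in $G_Yg_iH$.
\end{enumerate}
For the last check, it computes the orbit of the coset $g_iH$ under left multiplication by the generators.

\textit{(Correctness of Verifier.)}
The checks force $Y$ to be the unique accepted member of $\theta^G$, and they force the generators to generate $G_Y$. Two assignments $Y^g$ and $Y^{g'}$ lie in the same $H$-orbit if and only if $G_YgH=G_Yg'H$. The third check selects one element of each such double coset. Hence, exactly one assignment in each $H$-orbit has a valid certificate.

\textit{(Normal Subgroups.)}
If $H$ is normal, then $G_YgH$ is the coset $(G_YH)g$ of the subgroup $G_YH$, whose generators the verifier knows. We replace the index $i$ by an element $g\in G$, and check that $\theta=Y^g$ and that $g$ is lexicographically least in $(G_YH)g$. No list of cosets is needed.
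\end{proof}

\xparagraph{Large Primitive Groups.}
Let $G$ be primitive of degree $n>24$ and order at least $n^{1+\log n}$. By Mar\'oti's theorem~\cite{Maroti}, there are $k,t,h$ with $n=\binom kt^h$ such that, up to renaming the points,
\[
\Alt(k)^h\le G\le\Sym(k)\wr\Sym(h),
\]
acting on $h$-tuples of $t$-subsets of $[k]$. Let $G^\circ=(S_k^{(t)})^h$ act on the same tuples. This is a Johnson group if $h=1$, and the group of an $h$-dimensional matrix model if $t=1$.

\begin{corollary}\label{cor:primitive}
If such a group $G$ has a complete symmetry breaking circuit with additional variables of description length $s$, then $G^\circ$ has one of description length polynomial in $n$ and $s$.
\end{corollary}

\begin{proof}
The subgroup $H=\Alt(k)^h$ is normal in $G$, so Theorem~\ref{thm:index} gives a circuit for $H$. Its index in $G^\circ$ is $2^h\le n$. We pass to $G^\circ$ as in~\cite[Section~4.3]{ABR}. For each representative $g$ of a left coset of $H$ in $G^\circ$, guess and verify the accepted member of $(\theta^g)^H$. Accept $\theta$ if it equals the lexicographically least of these members.
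\end{proof}

\section{Conclusion and Future Work}

For general circuits, a free choice of representatives makes symmetry breaking possible in quasi-polynomial size. We showed that this fails in constant depth when the number of additional variables is limited. Explicit $2$-groups then require exponential size (Theorem~\ref{thm:exp}), and Johnson groups and matrix models of slowly growing arity require more than quasi-polynomial size (Theorem~\ref{thm:johnson}). When additional variables are unrestricted, efficient symmetry breaking passes to subgroups of polynomial index and to normal subgroups (Theorem~\ref{thm:index}).

We close with two questions.
\begin{enumerate}
\item Do graphs and row-column symmetry require superpolynomial size in every constant depth, without additional variables?
\item Does Theorem~\ref{thm:index} hold when neither circuit may use additional variables?
\end{enumerate}

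The first question seems to need a different construction. Theorem~\ref{thm:criterion} is only useful when $D$ exceeds $\log^2m$, whereas our frames of arity $t$ achieve $D=2^{\Theta(\sqrt t)}$.

\begin{thebibliography}{99}
\small

\bibitem{AMS}
F.~A. Aloul, I.~L. Markov, and K.~A. Sakallah.
Shatter: Efficient symmetry-breaking for Boolean satisfiability.
In \emph{Proc.\ DAC}, 2003.

\bibitem{ABR}
M.~Anders, S.~Brenner, and G.~Rattan.
The complexity of symmetry breaking beyond lex-leader.
arXiv:2407.04419, 2024.

\bibitem{Babai}
L.~Babai.
Canonical form for graphs in quasipolynomial time: Preliminary report.
In \emph{Proc.\ STOC}, 2019.

\bibitem{BabaiLuks}
L.~Babai and E.~M. Luks.
Canonical labeling of graphs.
In \emph{Proc.\ STOC}, 1983.

\bibitem{CJS}
M.~Codish, M.~Janota, and P.~J. Stuckey.
Compact partial symmetry breaking for graph search problems.
arXiv:2609.21555, 2026.

\bibitem{CGLR}
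J.~M. Crawford, M.~L. Ginsberg, E.~M. Luks, and A.~Roy.
Symmetry-breaking predicates for search problems.
In \emph{Proc.\ KR}, 1996.

\bibitem{DBBD}
J.~Devriendt, B.~Bogaerts, M.~Bruynooghe, and M.~Denecker.
Improved static symmetry breaking for SAT.
In \emph{Proc.\ SAT}, 2016.

\bibitem{HMS}
P.~Harsha, T.~Molli, and A.~Shankar.
Criticality of $\mathrm{AC}^0$-formulae.
In \emph{Proc.\ CCC}, 2023. arXiv:2212.08397.

\bibitem{Hastad}
J.~H{\aa}stad.
On the correlation of parity and small-depth circuits.
\emph{SIAM J.\ Comput.}, 43(5), 2014.

\bibitem{Heule}
M.~J.~H. Heule.
Optimal symmetry breaking for graph problems.
\emph{Math.\ Comput.\ Sci.}, 13, 2019.

\bibitem{KSS}
J.~Kahn, M.~Saks, and C.~Smyth.
The dual BKR inequality and Rudich's conjecture.
\emph{Combin.\ Probab.\ Comput.}, 20(2), 2011.

\bibitem{KT}
I.~Kalev and A.~Ta-Shma.
Unbalanced expanders from multiplicity codes.
In \emph{Proc.\ APPROX/RANDOM}, 2022.

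\bibitem{KO}
P.~Kaski and P.~R.~J. \"Osterg{\aa}rd.
\emph{Classification Algorithms for Codes and Designs}.
Springer, 2006.

\bibitem{LuksRoy}
E.~M. Luks and A.~Roy.
The complexity of symmetry-breaking formulas.
\emph{Ann.\ Math.\ Artif.\ Intell.}, 41(1), 2004.

\bibitem{Maroti}
A.~Mar\'oti.
On the orders of primitive groups.
\emph{J.\ Algebra}, 258(2), 2002.

\bibitem{Mathon}
R.~Mathon.
A note on the graph isomorphism counting problem.
\emph{Inform.\ Process.\ Lett.}, 8(3), 1979.

\bibitem{ODonnell}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Rossman}
B.~Rossman.
Criticality of regular formulas.
In \emph{Proc.\ CCC}, 2019.

\bibitem{Seress}
\'A.~Seress.
\emph{Permutation Group Algorithms}.
Cambridge University Press, 2003.

\bibitem{Tardos}
G.~Tardos.
Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm{P}^A$ by random oracles $A$?
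\emph{Combinatorica}, 9(4), 1989.

\bibitem{Walsh}
T.~Walsh.
On the complexity of breaking symmetry.
arXiv:2005.08954, 2020.

\end{thebibliography}
\end{document}
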